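# Capacitated k-Center with Vertex Weights on Trees and Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar (FSTTCS 2016) proved that capacitated k-center with vertex weights is NP-hard to approximate within $n^{1-\epsilon}$ in general metrics. We show that, with lengths and weights written in binary, the same bound holds on trees. It holds on *spiders*, the trees with at most one branching vertex, with hard capacities in $\{2,3\}$. If every capacity equals 3, it holds on *flowers*, which consist of cycles sharing one vertex.

Among minor-closed classes these are the only obstructions. If such a class omits some spider, the problem has a constant factor approximation in quasi-polynomial time. For uniform capacities, the same is true if the class omits some flower. The constants depend only on the class.

**Keywords and phrases** approximation hardness, k-center, tree metrics, graph minors

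## 1 Introduction

The k-center problem asks for $k$ centers in a metric space such that no vertex is far from the center serving it. Two classical extensions can be approximated within a constant factor. In one, each vertex has a weight that multiplies its distance [17]. In the other, each center has a capacity that limits how many vertices it serves [15, 8, 3].

Kumar [16] discovered that the two extensions together are NP-hard to approximate within $n^{1-\epsilon}$, even when all capacities equal a sufficiently large constant. The same paper gives an $n$-approximation, so the exponent is optimal. We ask how far the class of hard instances can be narrowed. The graph built in [16] contains the incidence graph of an exact cover instance as a minor, and exact cover is easy when that graph has bounded treewidth. The reduction therefore gives no lower bound for trees or for graphs of bounded treewidth.

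Earlier work suggests that these graphs should be easy. On a path, the problem is capacitated interval stabbing, which Even *et al.* [9] solve exactly. On trees, there are polynomial algorithms for k-center with equal capacities [14] and for capacitated k-median [1]. Feldmann and Vu [10] prove parameterized hardness for capacitated k-center, but there the treewidth is a growing parameter. Two related problems are inapproximable on trees: non-uniform k-center [6] and fair-range clustering [11]. Both impose many global quotas, one for each radius or group. In our problem the only global constraint is $k$. We know of no earlier super-constant lower bound for it on any class of bounded treewidth.

### Our results and techniques

Our main result is that $n^{1-\epsilon}$-approximation is NP-hard in two very restricted cases (Theorem 6):

- on spiders, with hard capacities in $\{2,3\}$;
- on flowers, with all capacities equal to 3, whether hard or soft.

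Flowers are outerplanar and have pathwidth two. In both families, deleting one vertex leaves disjoint paths. The $n^{1-1/p-\epsilon}$ bound of [16] for $p$-norm objectives carries over to both.

We take from [16] the idea of a chain whose weights grow towards its end, so that its vertices cannot leave it. The new step is to encode the combinatorial instance in distance scales instead of in the shape of the graph. All elements sit next to one root, and they differ only in how far they can travel. Each leg or cycle offers vacancies at prescribed distances from the root. This enforces only inequalities between elements and vacancies, so we reduce from problems for which inequalities suffice. As in [6], the scales grow geometrically. The weights thus have polynomially many bits but exponential range. With a polynomial range, both families have a quasi-polynomial constant factor approximation.

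We then show that neither family can be simplified. Let $\mathcal G$ be a minor-closed class. If $\mathcal G$ omits a spider, we give a constant factor approximation on $\mathcal G$ in quasi-polynomial time (Theorem 9). If $\mathcal G$ omits a flower, we do the same for uniform capacities (Theorem 11). Hence, unless NP has quasi-polynomial algorithms:

> Approximation within $n^{1-\epsilon}$, for fixed $0<\epsilon<1$, is NP-hard on $\mathcal G$ if and only if $\mathcal G$ contains all spiders. For uniform capacities, it is NP-hard if and only if $\mathcal G$ contains all flowers.

The capacities cannot be simplified either. Uniform capacities on trees admit a polynomial-time 2-approximation, and capacities at most 2 can be handled exactly in every metric.

## 2 Problem statement

The input is a connected graph $G=(V,E)$ on $n$ vertices with positive edge lengths, capacities $L:V\to\mathbb Z_{\ge0}$, weights $W:V\to\mathbb Q_{\ge0}$ and an integer $k$. All numbers are rational and written in binary. Let $d$ be the shortest-path metric.

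A solution is a set $S$ of at most $k$ centers and a map $h:V\to S$ with $|h^{-1}(i)|\le L(i)$ for each $i\in S$. Its cost is $\max_j W(j)\,d(j,h(j))$. These are *hard* capacities, which we assume unless we say otherwise. With *soft* capacities, several centers may be opened at one vertex. We may assume $L(i)\le n$.

It is convenient to give each vertex a *radius* $r_j>0$. A solution has *dilation* $\beta$ if $d(j,h(j))\le\beta r_j$ for all $j$. In the reductions we set $W(j)=1/r_j$, so dilation $\beta$ means cost at most $\beta$.

For a $\beta$-approximation, it suffices to find a solution of dilation $\beta$ whenever one of dilation 1 exists. We run such a procedure with $r_j=R/W(j)$, using the diameter as the radius if $W(j)=0$. Here $R$ ranges over the positive values $W(j)d(i,j)$. To handle optimum zero, we also try the least of these values divided by $2\beta$.

A *spider* is a union of paths, its *legs*, which share one end and are otherwise disjoint. A *flower* is a union of cycles, its *petals*, which share one vertex and are otherwise disjoint. Let $S_\gamma$ have $\gamma$ legs of $\gamma$ edges, and let $F_\gamma$ have $\gamma$ petals of $\gamma+1$ edges. Then $S_\gamma\subseteq F_\gamma$. Every spider is a minor of some $S_\gamma$, and every flower is a minor of some $F_\gamma$.

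Running times omit factors polynomial in the input length.

## 3 Hardness of approximation

Fix an integer $\alpha\ge2$. We build instances for which it is hard to distinguish dilation 1 from the absence of any solution of dilation $\alpha$. As in [16], the instances leave no spare capacity.

▶ **Lemma 1.** *Let $u<v$ be integers and let $\delta(x)=1+\min(x-u,v-x)$. One can construct points $u=x_1<\dots<x_N=v$, with $N=O(\alpha\log(v-u+1))$ in any prescribed residue class modulo 3, such that*
$$|x_i-x_{i'}|\le \delta(x_i)/(2\alpha)\qquad\text{whenever } |i-i'|\le2 .$$

**Proof.** Cut $[u,v]$ at its midpoint and wherever $\delta$ is a power of two. The length of each piece is at most the minimum of $\delta$ on it. Divide each piece into $8\alpha$ equal steps, and bisect up to two steps to fix the residue. A step with an end at $x$ has length at most $\delta(x)/(8\alpha)$. Since $\delta$ is 1-Lipschitz, the following step has length at most twice this bound. ◀

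A *block* on $[u,v]$ is a path with vertices at these points, where the vertex at $x$ has radius $\delta(x)/(2\alpha)$.

Let $\rho_t=(10\alpha)^t$, and let $o$ be a root vertex. For integers $1\le a\le b\le c$, an *$(a,b,c)$-arm* is a path leaving $o$ with the following vertices, in order.

| Part | Distance from $o$ | Radius |
|---|---|---|
| block $X=(x_1,x_2,\dots)$ | $[\rho_a,\ 2\rho_b-1]$ | as above |
| ferry $f$ | $2\rho_b$ | 2 |
| block $Y=(y_1,y_2,\dots)$ | $[2\rho_b+1,\ 3\rho_c-1]$ | as above |
| ferry $g$ | $3\rho_c$ | 2 |

All congruences below are modulo 3. We always take $|X|\equiv2$. An arm is completed in one of two ways. Either we append another ferry $g'$ of radius 2 at distance 1 from $g$, or we identify $g$ with the last vertex of a second arm of the same length.

The remaining vertices are *hub vertices*. They include $o$ and lie within distance 1 of it. Each has an integer *rank* $t\ge1$ and radius $4\rho_t$.

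With dilation 1, a block vertex can move two places in either direction within its block, and a ferry can move distance 2. A hub vertex of rank $t$ reaches everything within distance $3\rho_t$ of $o$. In particular, it reaches $x_2$ if $t\ge a$, it reaches $y_1$ if $t\ge b$, and it reaches $g$ if $t\ge c$.

▶ **Lemma 2.** *Every solution of dilation $\alpha$ has the following properties.*

1. *Each block vertex is served within its block.*
2. *The ferry $f$ is served in $X\cup\{f\}\cup Y$. The ferries $g$ and $g'$ are served at $g$, at $g'$, or in a block adjacent to $g$.*
3. *A hub vertex served in $X$ has rank at least $a$. One served in $Y$ has rank at least $b$. One served at $g$ has rank at least $c$.*

**Proof.** A path that leaves a block from position $x$ has length at least $\delta(x)$, while the vertex at $x$ may travel only $\delta(x)/2$. A ferry may travel $2\alpha$, while each block has length at least $10\alpha-2$. A hub vertex of rank $t$ is served within distance $1+4\alpha\rho_t<\rho_{t+1}$ of $o$. ◀

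### Spiders

In 3-Partition we are given integers $z_1\le\dots\le z_{3m}$ with sum $mT$. It is NP-complete to decide whether they can be split into $m$ triples, each of sum $T$ [13]. We may assume that at least $m$ triples of indices have sum $T$.

Create one hub vertex of each rank $1,\dots,3m$, and place them on a leg of length 1 starting at $o$. For each $a<b<c$ with $z_a+z_b+z_c=T$, add a leg consisting of an $(a,b,c)$-arm with $|Y|\equiv1$, followed by $g'$. Give capacity 3 to
$$x_i\ \ (i\equiv2),\qquad y_i\ \ (i\equiv1),\qquad g,$$
and capacity 2 to every other vertex. Apart from $o$, such a leg has $|X|+|Y|+3\equiv0$ vertices. Set $k=n/3$.

▶ **Lemma 3.** *If the 3-Partition instance is solvable, the spider has a solution of dilation 1. If the spider has a solution of dilation $\alpha$, the instance is solvable.*

**Proof.** Take a partition. If $(a,b,c)$ is one of its triples, let $v_a,v_b,v_c$ be the hub vertices of those ranks. Form the clusters
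$$\{v_a,x_1,x_2\},\ \{x_3,x_4,x_5\},\ \dots,\quad \{v_b,f,y_1\},\ \{y_2,y_3,y_4\},\ \dots,\quad\{v_c,g,g'\}.$$
Split every other leg built from an arm into consecutive triples, starting at $x_1$. Each cluster contains a vertex of capacity 3, and we open the one closest to $o$. This solution has dilation 1.

Conversely, take a solution of dilation $\alpha$. Since $n=3k$, every center has capacity 3 and is full. In particular, no hub vertex and no ferry $f$ is a center. Consider the leg for $(a,b,c)$. Its vertices of capacity 3 provide total capacity $|X|+1$ in $X$, $|Y|+2$ in $Y$, and 3 at $g$. By Lemma 2, the leg serves all its own vertices, so it serves either zero or three hub vertices.

Suppose it serves three, of ranks $t_1<t_2<t_3$. The centers in $X$ must serve $X$, so they take at most one hub vertex. The centers in $X\cup Y$ must serve $X\cup\{f\}\cup Y$, so they take at most two. Lemma 2 now gives $t_1\ge a$, $t_2\ge b$ and $t_3\ge c$. Thus $z_{t_1}+z_{t_2}+z_{t_3}\ge T$.

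We have split the numbers into $m$ triples, each of sum at least $T$. The total is $mT$, so each sum equals $T$. ◀

### Flowers

With uniform capacities, hub vertices could serve one another. We prevent this by making every petal require two of them.

Call a CNF formula with clauses $C_1,\dots,C_M$ an *interval formula* if, for every variable, its two literals occur in two disjoint nonempty intervals of clauses. This notion is a close relative of the linear SAT problem of Arkin *et al.* [4]. We include a proof of the version we need.

▶ **Lemma 4.** *Satisfiability of interval formulas is NP-hard.*

**Proof.** Take a 3-CNF formula, and duplicate its clauses so that each variable occurs at least twice. Replace the $t$ occurrences of a variable $w$ by new variables $w_1,\dots,w_t$. Add the *cycle clauses* $\neg w_i\vee w_{i+1}$, with indices modulo $t$. Then replace each original clause $l_1\vee l_2\vee l_3$ by three *connectors* $l_i\vee u_i$ and the clause $\neg u_1\vee\neg u_2\vee\neg u_3$, where the $u_i$ are new variables. These steps preserve satisfiability.

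No clause contains complementary literals. Every literal occurs either exactly once, or in exactly one connector and one cycle clause. A connector shares a literal with exactly one cycle clause, and a cycle clause shares literals with at most two connectors. Order the clauses so that these connectors lie immediately before and after their cycle clause. ◀

Take an interval formula with $m\ge2$ variables. Write the two intervals of a variable $w$ as $[a_w,a'_w)$ and $[b'_w,b_w)$, where
$$1\le a_w<a'_w\le b'_w<b_w\le M+1.$$
Represent the literal of the first interval by an $(a_w,b_w,M+2)$-arm, and the other literal by an $(a'_w,b'_w,M+2)$-arm. Both have $|Y|\equiv0$. Identify their last vertices $g$ to form a petal. The number of vertices of the petal other than $o$ is congruent to 1.

For each $w$, create hub vertices of ranks $a'_w$ and $b_w$. Some $b_w$ equals $M+1$, since $C_M$ contains a literal. Change the rank of one hub vertex from $M+1$ to 1. Put the $2m$ hub vertices on a further petal of length 1. All capacities are 3, and $k=n/3$.

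▶ **Lemma 5.** *If the formula is satisfiable, the flower has a solution of dilation 1 with hard capacities. If the flower has a solution of dilation $\alpha$, even with soft capacities, the formula is satisfiable.*

**Proof.** Say that an $(a,b,M+2)$-arm has two *vacancies*, of ranks $a$ and $b$. A truth assignment selects one arm in each petal, and hence $2m$ vacancies. Call the assignment *good* if the hub vertices can be matched to these vacancies so that each hub vertex has rank at least that of its vacancy.

For $1\le t\le M$, let
$$A(t)=|\{w:a'_w\le t\}|+|\{w:b_w\le t\}|.$$
There are $A(t)+1$ hub vertices of rank at most $t$. Replacing the pair $(a'_w,b_w)$ by $(a_w,b_w)$ increases the count $A(t)$ by one exactly for $t\in[a_w,a'_w)$. Replacing it by $(a'_w,b'_w)$ does so exactly for $t\in[b'_w,b_w)$. So the number of selected vacancies of rank at most $t$ is $A(t)$ plus the number of true literals in $C_t$. By matching in sorted order, an assignment is good if and only if it satisfies the formula.

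Take a good assignment. On each selected arm, let $v$ and $v'$ be the hub vertices matched to its first and second vacancies. Form the clusters
$$\{v,x_1,x_2\},\ \{x_3,x_4,x_5\},\ \dots,\quad\{v',f,y_1\},\ \{y_2,y_3,y_4\},\ \dots,\ \{y_{|Y|-1},y_{|Y|},g\}.$$
On the other arm, split $X\cup\{f\}\cup Y$ into consecutive triples. Open $x_2$ in the cluster of $v$. In a cluster containing a ferry, open the block vertex adjacent to that ferry. In the remaining clusters, open any member. This solution has dilation 1.

Conversely, take a solution of dilation $\alpha$. Every center serves exactly three vertices. By Lemma 2, each variable petal (without $o$) serves all its own vertices, so the number of hub vertices it serves is congruent to 2. There are only $2m$ hub vertices, so each variable petal serves exactly two.

Fix such a petal. A center at $g$ could serve only $g$, because all ranks are at most $M+1$. Hence $g$ is served in the block $Y$ of one of the two arms. Select that arm.

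Suppose there were a center at its ferry $f$. This center would have to serve $f$ and both hub vertices. The centers in $X$ would then serve exactly $|X|\equiv2$ vertices, which is impossible. So the centers in $X\cup Y$ serve $X\cup Y\cup\{f,g\}$, a set of size congruent to 1. They must also serve both hub vertices.

The centers in $Y$ serve $Y\cup\{g\}$, and therefore at least two more vertices. At least one of these is a hub vertex. By Lemma 2, it can be matched to the second vacancy, and the other hub vertex to the first. The selected arms thus form a good assignment. ◀

▶ **Theorem 6.** *For every fixed $0<\epsilon<1$, capacitated k-center with vertex weights is NP-hard to approximate within $n^{1-\epsilon}$*

1. *on spiders with hard capacities in $\{2,3\}$, and*
2. *on flowers with all capacities equal to 3, hard or soft.*

**Proof.** Let $\nu$ be the size of the 3-Partition instance or interval formula. There are $O(\nu^3)$ arms, each with $O(\nu\alpha\log\alpha)$ vertices. All numbers have $O(\nu\log\alpha)$ bits. Choose $\alpha=\nu^{\lceil5/\epsilon\rceil}$. The construction takes polynomial time, and for large $\nu$,
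$$n=O(\nu^4\alpha\log\alpha)\le\alpha^{1+\epsilon}.$$
Hence $n^{1-\epsilon}\le\alpha$. Lemmas 3, 4 and 5 complete the proof. ◀

▶ Remark. If all capacities are at most 2, the problem can be solved exactly by matching, as in Chang, Gabow and Khuller [7]. For each possible center $i$, create two adjacent slots. Join $L(i)$ of them to each client $j$ with $d(i,j)\le r_j$. Find a matching that covers all clients, and augment it to a maximum matching. It maximizes the number of slot pairs matched to each other, which are the unused centers.

### Other cost functions

Suppose the objective is the $p$-norm of the weighted distances, for a fixed $p>1$. A yes instance has cost at most $n^{1/p}$, and a no instance has cost greater than $\alpha$. So in both cases of Theorem 6, approximation within $n^{1-1/p-\epsilon}$ is NP-hard for $0<\epsilon<1-1/p$.

## 4 Approximation algorithm for graphs excluding a spider

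Fix $\gamma\ge2$. In this section and the next, hidden constants may depend on $\gamma$.

A *$q$-core* is a single vertex or a subdivision of a connected multigraph with at most $q$ edges, where loops are allowed. The subdivided edges are its *threads*. We call $\Gamma$ a *$q$-core of $H$* if $H$ is obtained by attaching rooted trees to the vertices of the $q$-core $\Gamma$.

▶ **Lemma 7.** *If $G$ has no $F_\gamma$ minor, one can find in polynomial time a spanning subgraph $H$ with $d_H\le3\gamma^2d_G$ and a $5\gamma$-core $\Gamma$ of $H$. If $G$ has no $S_\gamma$ minor, one can also ensure that every vertex is at most $\gamma$ edges away from $\Gamma$ in $H$.*

**Proof.** For any $t\ge1$, the greedy spanner algorithm [2] finds a spanning subgraph that stretches distances by at most $t$ and has no cycle with at most $t+1$ edges. Let $H$ be this subgraph for $t=3\gamma^2$.

We claim that the cycle rank $|E(H)|-n+1$ is less than $\gamma$. Otherwise, take a spanning tree and $\gamma$ further edges, and repeatedly delete leaves. What remains is a subdivision of a multigraph with minimum degree at least 3 and at most $3\gamma-3$ edges. Call a thread *long* if it has more than $\gamma$ edges. Every cycle contains a long thread, so the other threads extend to a spanning tree of the multigraph. Contracting this tree leaves $\gamma$ long petals, giving an $F_\gamma$ minor. This proves the claim.

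Let $\Gamma_0$ be a single vertex if $H$ is a tree. Otherwise, obtain $\Gamma_0$ from $H$ by repeatedly deleting leaves. It is a $3\gamma$-core of $H$, which proves the first statement.

For the second, let $\Gamma$ be induced by $\Gamma_0$ and all vertices that have a descendant $\gamma$ edges below them. Then $\Gamma$ is connected, and every vertex is within $\gamma$ edges of it. Each leaf of $\Gamma$ outside $\Gamma_0$ starts a descending path of $\gamma$ edges outside $\Gamma$, and these paths are disjoint. There are fewer than $\gamma$ such leaves, since otherwise contracting $\Gamma$ gives an $S_\gamma$ minor. A connected graph with at most $\gamma$ leaves and cycle rank less than $\gamma$ is a $(2\gamma+3\gamma)$-core. ◀

From now on we work in $H$, with all radii multiplied by $3\gamma^2$. This loses a constant factor. Let $\pi(v)$ be the vertex of $\Gamma$ nearest to $v$. Distances between vertices of $\Gamma$ are the same in $\Gamma$ and in $H$, and $d(\pi(i),\pi(j))\le d(i,j)$.

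Both of our algorithms reduce to the following *core problem*. We are given a $q$-core on at most $n$ vertices, at most $n$ clients, and at most $n$ *sites*.

- Client $j$ has a position $y_j$, which is a vertex, and a radius $r_j>0$.
- Site $\sigma$ has a position $x_\sigma$, a height $\eta_\sigma\ge0$, and a table $\phi_\sigma:\{0,\dots,n\}\to\mathbb Z_{\ge0}\cup\{\infty\}$.

An assignment of clients to sites has *price* $\sum_\sigma\phi_\sigma(\text{load of }\sigma)$. It has *stretch* $\beta$ if
$$\max\{\eta_\sigma,\ d(x_\sigma,y_j)\}\le\beta r_j$$
whenever $j$ is assigned to $\sigma$.

We use a dynamic program over a hierarchical partition, in the style of Arora [5]. The partition cuts only long edges, so that only $O(\log n)$ scales interact across any boundary.

▶ **Lemma 8.** *For fixed $q\ge1$, one can find in time $n^{O(\log n)}$ an assignment of stretch $16q+2$ whose price is at most that of every assignment of stretch 1, provided one of the latter has finite price.*

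**Proof.** *The partition.* Consider integer scales $s_0\le s\le s_1$. Here $2^{s_0}$ is at most every radius, and $2^{s_1}$ exceeds all radii, all heights and the total edge length. Polynomially many scales suffice.

Parametrize each thread by length. A *window* of scale $s$ is an interval $[i2^s,(i+1)2^s]$, with $i$ an integer, contained in a thread. Each window picks the longest edge that overlaps it in positive length, breaking ties by a fixed order. The *cells* of scale $s$ are the components left after deleting the edges picked at that scale.

An edge picked by a window is also picked by one of its halves. Hence the cells, labeled with their scales, form a rooted tree under inclusion. They have three further properties.

(a) *A cell of scale $s$ has diameter at most $4q2^s$ and at most $2q$ boundary edges.* The picked edges divide each thread into runs. No run contains a window, so each has length less than $2^{s+1}$. A cell is either one interior run or a union of first and last runs of threads.

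(b) *Each boundary edge of a cell of scale $s$ has length at least $2^s/n$.* Indeed, a window is covered by at most $n$ edges.

(c) *A ball of radius $O(2^s)$ meets $O(1)$ cells of scale $s$.* The ball meets a thread in at most three intervals of length $O(2^s)$: one at each end and one around its own center. Each interval overlaps $O(1)$ windows, so it contains $O(1)$ picked edges.

*The relaxation.* House each client in the cell containing its position at the least scale $s$ with $2^s\ge r_j$. House each site in the same way, using its height. A *link* is an ordered pair $(Q,Q')$ of cells of a common scale $s$ with $d(Q,Q')\le2^s$. We allow $Q=Q'$.

Permit a client to follow one link from its cell, and then descend zero or more levels to a cell housing a site. Every assignment of stretch 1 is permitted. A client housed at scale $s$ has $2^s<2r_j$. By (a), a site permitted for it has height at most $2^s$ and lies within distance $(8q+1)2^s$. So it suffices to find the cheapest permitted assignment.

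Let $u(Q,Q')$ count the clients that follow a link. Let $z(Q)$ count those entering $Q$ from its parent, with $z=0$ at the root. Let $\ell(Q)$ count those assigned to sites housed in $Q$. Permitted assignments correspond to solutions, in $\{0,\dots,n\}$, of
$$\sum_{Q'}u(Q,Q')=\#\{\text{clients housed in }Q\},\qquad z(Q)+\sum_{Q'}u(Q',Q)=\ell(Q)+\sum_{Q''\text{ child of }Q}z(Q'').$$
We charge for $\ell(Q)$ the price of its cheapest division among the sites housed in $Q$. A knapsack recurrence computes this price.

*The dynamic program.* Let $C$ be a cell of scale $s$. Consider a link of scale $s'\le s$ with exactly one end in the subtree of $C$. A path of length at most $2^{s'}$ between its ends crosses a boundary edge of $C$. By (b), $s'\ge s-\log_2n$. For each such scale and each of the at most $2q$ boundary edges, (c) leaves $O(1)$ possible links. So there are $O(\log n)$ such links in total.

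Index a table for $C$ by $z(C)$ and the values of $u$ on these links. Each entry stores the least price in the subtree, subject to the equations in the subtree. By (a) and (c), $C$ has $O(1)$ children and belongs to $O(1)$ links. To fill its table, enumerate all variables that index a child's table or occur in the two equations at $C$. There are $O(\log n)$ such variables, each with $n+1$ values. The table at the root gives the optimum. ◀

▶ **Theorem 9.** *On graphs with no $S_\gamma$ minor, capacitated k-center with vertex weights and arbitrary hard capacities has an $O(1)$-approximation in time $n^{O(\log n)}$.*

**Proof.** Apply the second part of Lemma 7. Let $\lambda(v)$ be the length of the longest edge on the path from $v$ to $\pi(v)$, with $\lambda=0$ on $\Gamma$. Group the vertices by the pair $(\pi(v),\lambda(v))$. Each group is a site with that position and height.

Call $j$ *local* if $r_j<\lambda(j)$, and *global* otherwise. For a local $j$, let $K_j$ be its component in the subgraph of edges of length at most $r_j$. This set contains the ball of radius $r_j$ around $j$. It lies below an edge of length $\lambda(j)$ in an attached tree, so it is contained in the group of $j$ and has diameter at most $2\gamma r_j$. The sets $K_j$ form a laminar family, like the threshold components in [16].

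Let $\phi_\sigma(t)$ be the least number of centers in $\sigma$ that can serve each local $j\in\sigma$ within $K_j$ and still have $t$ units of capacity to spare. By Hall's theorem, a set of centers can serve the local vertices exactly when its capacity in each member $K$ of the family is at least $|\{j:K_j\subseteq K\}|$.

We can therefore compute $\phi_\sigma$ in polynomial time. Add $\sigma$ and its singletons to the family, and proceed bottom-up. For each set and each number of centers, store the largest total capacity that satisfies all conditions inside the set.

Make each global $j$ a client at $\pi(j)$ with radius $r_j$. Suppose a solution of dilation 1 assigns it to $i$. The walk from $i$ through $j$ to $\Gamma$ uses only edges of length at most $r_j$, so $\lambda(i)\le r_j$. Also $d(\pi(i),\pi(j))\le r_j$. Thus the core problem has an assignment of stretch 1 and price at most $k$.

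Lemma 8 returns an assignment of price at most $k$ and stretch $\beta=O(1)$. Open the centers that realize its table entries. A local vertex travels at most $2\gamma r_j$. A global vertex may use any spare capacity in its site, and travels at most $(\gamma+\beta+\gamma\beta)r_j$. ◀

▶ Remark. Lemma 8 also explains the large weights in Theorem 6. Consider a spider or flower with weights in $[1,\Delta]$. A vertex $j$ with $d(j,o)>r_j$ is confined to its own leg or petal. Move every other client to $o$, and give it radius $2r_j$ rounded up to a power of two. This relaxes the problem, loses a constant factor, and leaves $O(1+\log\Delta)$ types of clients at $o$.

Treat $o$ as a part of its own, besides the legs or petals. For each part and each vector of type counts, apply Lemma 8, with one site of height 0 for each vertex of the part. Then combine the parts by dynamic programming over these vectors. This gives an $O(1)$-approximation in time $n^{O(\log n+\log\Delta)}$.

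## 5 Uniform capacities on graphs excluding a flower

Let all capacities equal $L\ge1$. A soft solution can be made hard by moving each center to the client of smallest radius in its cluster. The new centers are distinct, and the dilation at most doubles (compare [16, Section 5]). We may therefore work with soft capacities.

Apply the first part of Lemma 7. The attached trees may now be deep, but their centers can be chosen greedily. Let $B_j$ be the ball of radius $r_j$ around $j$. It induces a connected subgraph. For $v\notin\Gamma$, let $T_v$ be the subtree rooted at $v$, and let $D_v=\{j:B_j\subseteq T_v\}$.

Process the vertices outside $\Gamma$, children before parents. At $v$, open the fewest centers that allow the centers in $T_v$ to serve $D_v$ with dilation 1. This is possible because each $j\in D_v$ either has $v\in B_j$ or belongs to $D_w$ for a child $w$. The required number is found by bipartite matching. Let $P$ be the resulting multiset of centers. We view each center as $L$ *slots*.

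▶ **Lemma 10.** *If there is a soft solution of dilation 1, there is one whose centers outside $\Gamma$ are exactly $P$.*

**Proof.** We modify the solution in the same order. Suppose it agrees with $P$ strictly below $v$. By the greedy choice, it has $e\ge0$ more centers at $v$ than $P$ does. Let $J\supseteq D_v$ be the set of clients it serves in $T_v$.

All but at most $eL$ members of $J$ can be matched to the slots of $P$ in $T_v$. There is also a matching of $D_v$ to these slots. Augment the latter to a maximum matching from $J$. It still covers $D_v$, and it misses at most $eL$ clients.

The ball of each missed client meets both $T_v$ and its complement, so it contains the parent of $v$. Move the $e$ surplus centers to that parent and assign the missed clients to them. ◀

▶ **Theorem 11.** *On graphs with no $F_\gamma$ minor, capacitated k-center with vertex weights and uniform capacities, hard or soft, has an $O(1)$-approximation in time $n^{O(\log n)}$. On trees with uniform capacities, it has a polynomial-time 2-approximation.*

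**Proof.** If $G$ is a tree, skip the spanner step and let $\Gamma$ be a root. Perform one more greedy step at the root. By Lemma 10, this solves the soft problem exactly, which gives a 2-approximation for hard capacities.

In general, let $\eta(v)=d(v,\pi(v))$ be the height of $v$ and of its slots. Call $j$ *local* if $r_j<\eta(j)$, and *global* otherwise. By construction, the slots of $P$ can serve all local vertices.

For each $x\in\Gamma$, consider the local vertices and slots that project to $x$. The sets of slots that can be matched perfectly to these vertices are the bases of a transversal matroid. Choose a basis greedily in decreasing order of height, and serve the local vertices with it.

By Gale's theorem [12], the $i$-th largest height in a greedy basis is at least the $i$-th largest height in any other basis, for every $i$. So for every threshold, our choice leaves the largest possible number of free slots of height at most that threshold. The free slots of any other choice can therefore be mapped injectively to ours, preserving $\pi$ and not increasing height.

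Make each vertex $v$ a site with position $\pi(v)$ and height $\eta(v)$. For $v\in\Gamma$, set $\phi_v(t)=\lceil t/L\rceil$. For other $v$, set $\phi_v(t)=0$ if $v$ has at least $t$ free slots, and $\phi_v(t)=\infty$ otherwise. Make each global $j$ a client at $\pi(j)$ with radius $2r_j$.

Take the solution of Lemma 10. If it assigns a global $j$ to $i$, then
$$d(\pi(i),\pi(j))\le r_j,\qquad \eta(i)\le d(i,j)+\eta(j)\le2r_j .$$
After applying the injection, we obtain an assignment of stretch 1 and price at most $k-|P|$. Lemma 8 finds an assignment of stretch $\beta=O(1)$ and no greater price. Together with $P$, it gives at most $k$ centers. Local vertices travel at most $r_j$, and global vertices at most $(1+4\beta)r_j$. ◀

## 6 Conclusion and open problems

A minor-closed class that omits a spider excludes some $S_\gamma$, and one that omits a flower excludes some $F_\gamma$. Unless NP has quasi-polynomial algorithms, Theorems 6, 9 and 11 therefore identify exactly the minor-closed classes on which the $n^{1-\epsilon}$ lower bound of [16] holds, both for arbitrary and for uniform capacities.

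We do not know whether the quasi-polynomial algorithms can be made polynomial. Caterpillars with arbitrary capacities are a natural first case. It would also be interesting to classify graph classes for the $p$-norm objectives, where we have proved only the lower bounds.
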